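\documentclass{elsart}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\begin{document}

\begin{frontmatter}

\title{The Price of the Net Profit Condition in Reinsurance and Dividend Payment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goreac (2008) allows an insurer only those excess-of-loss retentions for which
the net premium covers the expected retained claims. We measure what this
condition costs. In the collective risk model (one contract) with safety
loadings $0<k_{1}<k_{2}$, dropping it multiplies the maximal expected discounted
dividends by at most $2e(k_{2}/k_{1})^{\theta}$, for every claim law with finite
mean, every discount rate and every reserve. The exponent
$\theta\approx0.2397$ is the maximum of an explicit function. If the claims take
$m$ values, the factor is also at most $2e\cdot2^{m}$. Examples with small
loadings and a small discount rate show that each bound is sharp up to an
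absolute constant. In particular, the gain from unprofitable reinsurance is
unbounded. The examples persist under Goreac's solvency rule, provided that its
constant is small enough and the number of contracts is capped.
\end{abstract}

\end{frontmatter}

\section{Preliminaries}

A reinsurer normally charges a higher safety loading than the direct insurer.
A company that cedes too much of its risk therefore loses money on average, and
it is tempting to exclude such treaties before optimizing. This would be
harmless if the value of the company were a concave function of its reserve,
since an unfavourable gamble is then never worth taking. Concavity holds in
diffusion models such as that of Asmussen et al. (2000). It fails when the
claims are modelled by jumps.

In the collective risk model of Mnif, Sulem (2005), the reserve obeys
\[
dX_{t}=p(u_{t})dt-\int(y\wedge u_{t})\mu(dtdy)-dL_{t}.
\]
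Here $\mu$ describes claims of generic size $Y$ arriving at rate $\beta$, $u$ is
the retention level, $p(u)$ is the premium net of reinsurance and $L$ is the
dividend process. Azcue, Muler (2005) characterize the value of such problems as
the smallest viscosity solution of a variational inequality. For the ruin
probability, Hipp, Vogt (2003) find examples in which the best retention equals
the current reserve on part of the state space. Our first counter example uses a
retention of this kind.

Goreac (2008) observes, on an example with unit claims, that the value function
of the collective model does not tend to zero with the reserve. He then
introduces a model with several contracts and a solvency rule. In that model he
admits only the retentions satisfying the net profit condition
\begin{equation}
p(u)\geq\beta E[Y\wedge u],\label{npc}
\end{equation}
written here for claims proportional to the risk covered. This amounts to a
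floor $u\geq\underline{u}$. Among later works, Goreac, Li, Xu (2022) develop
linearization techniques for a related problem, and Aljaberi et al. (2024), for
proportional treaties, use the weaker floor $p(u)\geq0$. We know of no earlier
estimate of the value lost through (\ref{npc}).

We determine the worst-case order of this loss in the collective model. Let $V$
and $U$ be the value functions with and without (\ref{npc}), and let
$0<k_{1}<k_{2}$ be the loadings of the insurer and of the reinsurer. Put
\begin{equation}
h(\rho)=1-\frac{(1-\rho)^{2}}{2},\qquad
\theta=\max_{0<\rho<1}\frac{\log h(\rho)}{\log\rho}.\label{theta}
\end{equation}
The quotient is positive and tends to $0$ at both ends, so the maximum is
attained at some $\rho_{\ast}$. Numerically, $\rho_{\ast}\approx0.21$ and
$\theta\approx0.2397$. We prove that, for all $\Lambda>1$ and $m\geq1$,
\begin{align*}
\tfrac{1}{2}\Lambda^{\theta}
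&\leq\sup_{k_{2}/k_{1}=\Lambda}\ \frac{U(x)}{V(x)}\leq2e\,\Lambda^{\theta},\\
2^{m}&\leq\sup_{Y\text{ takes }m\text{ values}}\ \frac{U(x)}{V(x)}\leq2e\cdot2^{m},
\end{align*}
where each supremum runs over all the remaining data, including $x$. We also
prove that $U(x)\leq V(x+\underline{u})$. Thus the floor never costs more than
$\underline{u}$ units of capital, although it can cost almost all the value of a
company with little capital.

The gain comes from limited liability. A claim that barely ruins the company
transfers almost no loss to its creditors. The shareholders do better by buying
protection against such a claim, even at an expected loss, and dropping the
protection at other reserve levels. One claim size yields a factor of up to $2$,
and the factors from widely separated claim sizes multiply.

The two-sided estimates concern a single contract. In Goreac's model with several
contracts, his assumption on the discount rate makes immediate liquidation
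optimal, so the floor plays no role there (Remark \ref{uncapped}). We show that
the lower bounds do survive his solvency rule, for small discount rates and a
small enough solvency constant, once the number of contracts is capped.

Section 2 sets up the model and shows that the floor already matters for unit
claims. Section 3 proves the renewal inequality from which $\theta$ arises.
Section 4 compares $U$ with $V$, and Section 5 constructs the extremal claim
laws. The solvency rule is treated in Section 6.

\section{The collective risk model. A counter example}

Let $\mu$ be a Poisson random measure on $\mathbb{R}_{+}\times(0,\infty)$ with
compensator $\beta\,dt\,G(dy)$, equipped with its completed natural filtration.
The variable $Y$ has law $G$ and mean $\nu<\infty$. Throughout, $\beta>0$, $r>0$
and $0<k_{1}<k_{2}$. For a retention $u\in[0,\infty]$ we set
\[
p(u)=(1+k_{1})\beta\nu-(1+k_{2})\beta E[(Y-u)^{+}],\qquad\bar{p}=p(\infty).
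\]
The expected profit per unit of time is
\begin{equation}
p(u)-\beta E[Y\wedge u]=k_{1}\beta\nu-k_{2}\beta E[(Y-u)^{+}].\label{profit}
\end{equation}
Hence (\ref{npc}) holds exactly when $u\geq\underline{u}$, where
$\underline{u}\in(0,\infty)$ is the unique solution of
\begin{equation}
E[(Y-\underline{u})^{+}]=\nu k_{1}/k_{2}.\label{floor}
\end{equation}

Let $D=[u_{0},\infty]$, with $u_{0}\geq0$, be the set of permitted retentions. A
strategy consists of a predictable $D$-valued process $u$ and an adapted,
c\`{a}dl\`{a}g, non decreasing process $L$ with $L_{0-}=0$. The reserve is
\[
X_{t}=x+\int_{0}^{t}p(u_{s})ds-\int_{0}^{t+}\!\!\int(y\wedge u_{s})\mu(dsdy)-L_{t}.
\]
Dividends are paid out of what the claims leave, that is,
$\int1_{\{X_{t}<0\}}dL_{t}=0$. With $\tau=\inf\{t:X_{t}<0\}$, define
\[
V_{D}(x)=\sup_{(u,L)}E\Big[\int_{[0,\tau]}e^{-rt}dL_{t}\Big]\quad(x\geq0),\qquad
V=V_{[\underline{u},\infty]},\qquad U=V_{[0,\infty]}.
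\]
These functions are extended by $0$ to $x<0$.

If the company buys no reinsurance and pays dividends at rate
$k_{1}\beta\nu/2$, its reserve has positive drift. It then survives forever
with positive probability, even from $x=0$. Consequently
\begin{equation}
V(0)>0,\qquad V(0)\rightarrow\infty\ \text{ as }r\rightarrow0
\text{, the other data being fixed.}\label{blow}
\end{equation}

Let $\mathcal{C}$ be the class of non decreasing functions on $\mathbb{R}$ that
vanish on $(-\infty,0)$ and are locally Lipschitz on $[0,\infty)$. A jump at $0$
is allowed. For $\varphi\in\mathcal{C}$ put
\[
\mathcal{A}^{u}\varphi(x)=p(u)\varphi^{\prime}(x)
-\beta E[\varphi(x)-\varphi(x-Y\wedge u)].
\]

\begin{defn}
A function $\varphi\in\mathcal{C}$ is a $D$-supersolution if, for each $u\in D$,
\[
\varphi^{\prime}\geq1\quad\text{and}\quad\mathcal{A}^{u}\varphi\leq r\varphi
\quad\text{a.e. on }(0,\infty).
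\]
\end{defn}

The operator $\mathcal{A}^{u}$ commutes with translations, and lowering
$\varphi$ to the left of $x$ lowers $\mathcal{A}^{u}\varphi(x)$. So, if
$\varphi$ is a $D$-supersolution and $g$ is a bounded probability density with
compact support in $\mathbb{R}_{+}$, then
\begin{equation}
x\longmapsto1_{\{x\geq0\}}\int\varphi(x+s)g(s)ds
\quad\text{is a }D\text{-supersolution.}\label{average}
\end{equation}
The next statement is a version of the characterization of Azcue, Muler (2005).
We prove it in the form needed here.

\begin{prop}
\label{smallest}$V_{D}$ is the smallest $D$-supersolution. Moreover,
\begin{equation}
V_{D}(x)+z\leq V_{D}(x+z)\leq e^{(r+\beta)z/\bar{p}}V_{D}(x),\qquad x,z\geq0.
\label{lip}
\end{equation}
\end{prop}

\begin{pf}
Up to ruin $L_{t}\leq x+\bar{p}t$, so $V_{D}$ is finite. The first inequality in
(\ref{lip}) comes from paying $z$ at once. The second comes from waiting,
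without reinsurance, for a claim-free period of length $z/\bar{p}$. Thus
$V_{D}\in\mathcal{C}$ and $V_{D}^{\prime}\geq1$.

Let $u\in D$. If $p(u)\leq0$, then $\mathcal{A}^{u}V_{D}\leq0$ by monotonicity.
If $p(u)>0$, keep the retention $u$ and pay nothing until time $t$ or the first
claim, whichever comes first. Then, unless ruined, pay down to the grid
$\varepsilon\mathbb{N}$ and follow an $\varepsilon$-optimal strategy. Letting
$\varepsilon\rightarrow0$ gives
\begin{align*}
V_{D}(x)&\geq e^{-(r+\beta)t}V_{D}(x+p(u)t)\\
&\quad+\beta\int_{0}^{t}e^{-(r+\beta)s}E[V_{D}(x+p(u)s-Y\wedge u)]ds.
\end{align*}
Since $V_{D}$ is right-continuous, differentiation at $t=0$ gives
$\mathcal{A}^{u}V_{D}(x)\leq rV_{D}(x)$ wherever $V_{D}^{\prime}(x)$ exists.

Now let $\varphi$ be a $D$-supersolution, and let $\varphi_{\varepsilon}$ be the
function (\ref{average}) with $g$ uniform on $[0,\varepsilon]$. It is $C^{1}$ on
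$[0,\infty)$ and satisfies both inequalities at every point of that half-line.
For any strategy, It\^{o}'s formula yields
\[
E\Big[e^{-r(t\wedge\tau)}\varphi_{\varepsilon}(X_{t\wedge\tau})
+\int_{[0,t\wedge\tau]}e^{-rs}dL_{s}\Big]\leq\varphi_{\varepsilon}(x).
\]
The compensated jump term is a martingale because $X_{s}\leq x+\bar{p}t$. We
drop the first term, let $t\rightarrow\infty$ and then
$\varepsilon\rightarrow0$, and obtain $V_{D}\leq\varphi$.
\end{pf}

\begin{rem}
The proof shows that retentions with $p(u)\leq0$ impose no constraint on a
supersolution. The floor $p(u)\geq0$ therefore costs nothing. Also, if ruin is
declared when $X_{t}\leq0$, as in Goreac (2008), the value at $x>0$ lies between
$V_{D}(x-\varepsilon)$ and $V_{D}(x)$ for every $\varepsilon>0$. The two
conventions thus agree for $x>0$, and our $V(0)$ is the limit $V(0+)$ of the
other convention.
\end{rem}

We shall use two comparison lemmas on bounded intervals.

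\begin{lem}
\label{below}Let $S\in\mathcal{C}$ with $S(0)>0$. Let $u(\cdot)$ be a Borel
function taking finitely many values in $D$, each with $p(u)>0$. If
$\mathcal{A}^{u(x)}S(x)\geq rS(x)$ a.e. on $(0,\ell)$, then $V_{D}/S$ is non
increasing on $[0,\ell]$.
\end{lem}

\begin{pf}
The function $\omega=V_{D}/S$ is Lipschitz on $[0,\ell]$. Write
$Z=Y\wedge u(x)$. For almost every $x$,
\begin{align*}
0&\geq(\mathcal{A}^{u(x)}-r)V_{D}(x)-\omega(x)(\mathcal{A}^{u(x)}-r)S(x)\\
&=p(u(x))S(x)\omega^{\prime}(x)
-\beta E\big[S(x-Z)(\omega(x)-\omega(x-Z));Z\leq x\big].
\end{align*}
Hence $\omega^{\prime}(x)\leq C\int_{0}^{x}(\omega^{\prime})^{+}$ for a constant
$C$. By Gronwall's inequality, $(\omega^{\prime})^{+}=0$ a.e.
\end{pf}

\begin{lem}
\label{above}Let $\Phi$ be a $D$-supersolution. Let $S\in\mathcal{C}$ satisfy
$S(0)>0$ and, for each $u\in D$, $\mathcal{A}^{u}S\leq rS$ a.e. on $(0,\ell)$.
Put $A=\Phi(\ell)/S(\ell)$. If $AS^{\prime}\geq1$ a.e. on $(0,\ell)$, or if $S$
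is concave on $[0,\ell]$, then $V_{D}\leq AS$ on $[0,\ell]$.
\end{lem}

\begin{pf}
Define $\varphi=\min\{AS,\Phi\}$ on $(-\infty,\ell]$ and $\varphi=\Phi$ on
$(\ell,\infty)$. Then $\varphi\in\mathcal{C}$. At almost every $x$, it has the
same value and derivative as one of the functions $AS$, $\Phi$, and that
function dominates it on $(-\infty,x]$. Thus
$\mathcal{A}^{u}\varphi\leq r\varphi$ a.e.

The inequality $\varphi^{\prime}\geq1$ needs checking only in the concave case,
at points $x<\ell$ where $AS(x)<\Phi(x)$. There
\[
AS^{\prime}(x)\geq\frac{AS(\ell)-AS(x)}{\ell-x}
\geq\frac{\Phi(\ell)-\Phi(x)}{\ell-x}\geq1.
\]
Proposition \ref{smallest} now gives $V_{D}\leq\varphi$.
\end{pf}

The floor is already restrictive for the unit claims of Goreac's example.

\begin{prop}
Suppose that $Y=1$. For any $0<k_{1}<k_{2}$, we have $U(0)>V(0)$ when $r$ is
small enough.
\end{prop}

\begin{pf}
Here $\underline{u}=1-k_{1}/k_{2}$. Let $S(x)=e^{(r+\beta)x/\bar{p}}$ for
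$x\geq0$, and $S=0$ otherwise. When $x<\underline{u}\leq u$, every claim ruins
the company, so $\mathcal{A}^{u}S(x)=p(u)S^{\prime}(x)-\beta S(x)\leq rS(x)$.
By (\ref{blow}), Lemma \ref{above} applies for small $r$ with $\Phi=V$ and
$\ell=\underline{u}$. It shows that $V/S$ is maximal on $[0,\underline{u}]$ at
$\underline{u}$. But $V/S$ is non increasing by (\ref{lip}). Hence $V=V(0)S$ on
$[0,\underline{u}]$.

Suppose that $U(0)=V(0)$. Then (\ref{lip}) and $U\geq V$ give $U=V(0)S$ on
$[0,\underline{u}]$. It follows that $\mathcal{A}^{u}S(x)\leq rS(x)$ for
$u<x<\underline{u}$. Letting $u$ and $x$ tend to $\underline{u}$, and using
$p(\underline{u})=\beta\underline{u}$, we get
\[
\beta\big[\underline{u}S^{\prime}(\underline{u})-S(\underline{u})+S(0)\big]
\leq rS(\underline{u}).
\]
As $r\rightarrow0$, the right side tends to $0$. The left side has a positive
limit, since $e^{\beta x/\bar{p}}$ is strictly convex. This is a contradiction.
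\end{pf}

\section{A renewal inequality}

For $\varphi\in\mathcal{C}$, the measure $d\varphi$ includes the atom
$\varphi(0)$ at $0$. We write
$g\ast d\varphi(x)=\int_{[0,x]}g(x-z)d\varphi(z)$.

Let $\kappa\geq0$ be a bounded function on $\mathbb{R}_{+}$ with
$\int\kappa\leq1$, and let $K(x)=1-\int_{0}^{x}\kappa$. The renewal function of
$\kappa$ is
\[
W(x)=1+\sum_{j\geq1}\int_{0}^{x}\kappa^{\ast j},\qquad x\geq0.
\]
It belongs to $\mathcal{C}$ and satisfies $K\ast dW=1$,
$W^{\prime}=\kappa\ast dW$ and $W(x+z)\leq W(x)+W(z)$; see Asmussen (2003),
Chapter V. For $\varphi\in\mathcal{C}$, the function
$R=K\ast d\varphi=\varphi-\kappa\ast\varphi$ is locally Lipschitz on
$[0,\infty)$, and
\begin{equation}
R^{\prime}=\varphi^{\prime}-\kappa\ast d\varphi,\qquad
K\varphi\leq R\leq\varphi,\qquad\varphi=R\ast dW.\label{renewal}
\end{equation}

In this section and the next, $\kappa(s)=\beta P(Y>s)/\bar{p}$. Then
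$\int\kappa=1/(1+k_{1})$, and $K$ is positive, convex and non increasing. By
Fubini's theorem and (\ref{floor}),
\begin{equation}
\mathcal{A}^{\infty}\varphi=\bar{p}\,(\varphi^{\prime}-\kappa\ast d\varphi),
\qquad K(\underline{u})=\frac{k_{1}(1+k_{2})}{k_{2}(1+k_{1})}.\label{Ku}
\end{equation}

Although $\mathcal{A}^{\infty}W=0$, the function $W$ need not be concave. As in
the gambling theory of Dubins, Savage (1965), we control unfavourable gambles
by a concave function. Define $F\in\mathcal{C}$ by
\begin{equation}
F(x)=1+\int_{0}^{x}w,\qquad w(x)=\inf_{0\leq z\leq x}T(z),\qquad
T=\kappa\ast dF=\kappa+\kappa\ast w.\label{F}
\end{equation}
Since $\int\kappa<1$, the equation for $w$ is a contraction in the supremum norm
on bounded, non negative, non increasing functions. So $F$ is well defined. It
is concave on $\mathbb{R}_{+}$, and $\mathcal{A}^{\infty}F\leq0$.

\begin{prop}
\label{key}For every $x\geq0$,
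\[
K(x)^{\theta}W(x)\leq F(x)\leq W(x).
\]
If $Y$ takes $m$ values, then also $F\geq2^{-m}W$.
\end{prop}

\begin{pf}
Put $R=K\ast dF$. By (\ref{renewal}), $R$ is positive, $R(0)=1$ and
$R^{\prime}=w-T\leq0$. From $F=R\ast dW$ we get $RW\leq F\leq W$. It remains to
bound $R$ from below.

\textbf{(a) The intervals on which $R$ decreases.} The function $T$ is the sum
of $\kappa$ and a continuous function. It is therefore right-continuous and
lower semi-continuous. Let $O=\{T>w\}$, and note that $0\notin O$. If $x\in O$
and $c$ is the last minimum point of $T$ on $[0,x]$, then $(c,x]\subset O$ and
$w=T(c)$ on $[c,x]$. By right-continuity, this remains true slightly beyond $x$.
Hence $O$ is open, and $R^{\prime}=0$ a.e. outside $O$.

Fix a component $(c,d)$ of $O$, and let $\alpha=T(c)$, so that $w=\alpha$ on
$[c,d)$. Let $\pi_{a}$ be the uniform law on $[0,a]$, with
$\pi_{0}=\delta_{0}$. Since $w$ is non increasing, on $[0,d]$ we have
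\[
dF=\alpha\,dz+\int_{[0,c]}\pi_{a}\,\sigma(da),\qquad
\sigma(da)=\delta_{0}(da)+a1_{(0,c]}(a)\,|dw|(da).
\]
Write $K_{a}=K\ast\pi_{a}$ and $\kappa_{a}=\kappa\ast\pi_{a}$. For finite
$x\in[c,d]$,
\begin{equation}
T(x)=\alpha(1-K(x))+\int\kappa_{a}(x)\sigma(da).\label{T}
\end{equation}
At $x=c$ this says that $\alpha=\int\lambda_{a}\sigma(da)$, where
$\lambda_{a}=\kappa_{a}(c)/K(c)$. Therefore, for the same $x$,
\begin{equation}
R(x)=\int R_{a}(x)\sigma(da),\qquad
R_{a}(x)=K_{a}(x)+\lambda_{a}\int_{0}^{x}K.\label{mixture}
\end{equation}

\textbf{(b) The loss on one interval.} We claim that
\begin{equation}
R(x)\geq h\Big(\frac{K(x)}{K(c)}\Big)R(c)\quad\text{for finite }x\in[c,d].
\label{one}
\end{equation}
By (\ref{mixture}), it suffices to prove this for each $R_{a}$. Fix
$a\in[0,c]$ and $x=c+t$. Set $\lambda=\lambda_{a}$ and
\[
\xi(s)=1-\frac{K(c+s)}{K(c)}\quad(s\geq-a),\qquad\varepsilon=\xi(t)\in[0,1).
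\]
Because $K$ is non increasing and $a\leq c$,
\begin{equation}
R_{a}(c)\geq K(c)(1+\lambda a).\label{Rc}
\end{equation}
Moreover, $R_{a}(c)-R_{a}(c+t)=K(c)\mathcal{D}_{t}(\xi)$, where
\[
\mathcal{D}_{t}(\xi)=\int[\xi(t-z)-\xi(-z)]\pi_{a}(dz)
-\lambda\int_{0}^{t}(1-\xi(s))ds.
\]

We compare $\xi$ with $\xi^{\ast}(s)=\min\{\lambda s,\varepsilon\}$. The
function $\xi$ is concave and non decreasing, and $\xi(0)=0$. If $a>0$, then
$\xi(-a)=-\lambda a$; if $a=0$, then $\xi^{\prime}(0+)=\lambda$. In both cases
$\xi\geq\xi^{\ast}$ on $[-a,0]$ and $\xi\leq\xi^{\ast}$ on $[0,t]$. Under
$\pi_{a}$, the law of $t-z$ minus the law of $-z$ is a non positive measure on
$[-a,0]$ and a non negative measure on $(0,t]$. Hence
$\mathcal{D}_{t}(\xi)\leq\mathcal{D}_{t}(\xi^{\ast})$.

If $\lambda=0$, then $\mathcal{D}_{t}(\xi^{\ast})=0$. Otherwise let
$t_{0}=\varepsilon/\lambda$. We have $\mathcal{D}_{0}(\xi^{\ast})=0$ and
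\[
\frac{d}{ds}\mathcal{D}_{s}(\xi^{\ast})=
\begin{cases}
\lambda^{2}s, & s<t_{0},\\
\lambda\big(\varepsilon-\pi_{a}([0,s-t_{0}])\big), & s>t_{0}.
\end{cases}
\]
The positive part of this derivative has total integral
$\varepsilon^{2}/2+\lambda a\varepsilon^{2}/2$. Together with (\ref{Rc}), this
gives $R_{a}(c)-R_{a}(x)\leq\frac{1}{2}\varepsilon^{2}R_{a}(c)$, which proves
(\ref{one}).

\textbf{(c) The product over the intervals.} By (\ref{theta}),
$h(\rho)\geq\rho^{\theta}$ on $(0,1]$. Summing over the components $(c,d)$ with
$c<x$, we obtain
\[
\log R(x)=\sum\log\frac{R(d\wedge x)}{R(c)}
\geq\theta\sum\log\frac{K(d\wedge x)}{K(c)}\geq\theta\log K(x).
\]

Finally, let $Y$ take $m$ values. Suppose that, for some component, none of them
lies in $(c,d]$. Then $\kappa$ is constant and $K$ is affine on $[c,d]$. For
$a>0$, the function $\kappa_{a}(x)=(K(x-a)-K(x))/a$ is then convex there. By
(\ref{T}), $T$ is convex on $[c,d]$, and $T>T(c)$ on $(c,d)$. If $d<\infty$,
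this forces $d\in O$. If $d=\infty$, it forces $T$ to be unbounded. Both are
impossible. So $O$ has at most $m$ components. Since $h\geq1/2$, (\ref{one})
gives $R\geq2^{-m}$.
\end{pf}

\section{Comparison of the two value functions}

We begin with a bound in terms of capital. The idea is to average translates of
$V$ against the Taylor kernel of the break-even retention $\underline{u}$.

\begin{thm}
\label{shift}For every $x\geq0$, $U(x)\leq V(x+\underline{u})$.
\end{thm}

\begin{pf}
For $0\leq u\leq\underline{u}$ and $s\geq0$, let
$g_{u}(s)=\beta E[(Y\wedge u-s)^{+}]$. Write $g=g_{\underline{u}}$ and
$\gamma=\int_{0}^{\underline{u}}g$. Note that $0\leq g_{u}\leq g$. Define
\[
\psi(x)=\frac{1}{\gamma}\int_{0}^{\underline{u}}g(s)V(x+\underline{u}-s)ds,
\qquad x\in\mathbb{R}.
\]
Put $Z=Y\wedge\underline{u}$. For $z=x+\underline{u}>0$,
\[
\gamma\psi^{\prime}(x)=\beta E\Big[ZV(z)-\int_{z-Z}^{z}V\Big].
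\]
This is locally Lipschitz in $z>0$. As $p(\underline{u})=\beta E[Z]$, a second
differentiation gives
\begin{equation}
\gamma\psi^{\prime\prime}(x)=\mathcal{A}^{\underline{u}}V(x+\underline{u})
\leq rV(x+\underline{u})\quad\text{for a.e. }x>-\underline{u}.\label{second}
\end{equation}

By (\ref{average}), $\varphi=\psi1_{[0,\infty)}$ is a
$[\underline{u},\infty]$-supersolution. Let $u<\underline{u}$ and $x>0$. We use
in turn $p(u)\leq\beta E[Y\wedge u]$, Taylor's formula and (\ref{second}):
\begin{align*}
\mathcal{A}^{u}\varphi(x)
&\leq\beta E\big[(Y\wedge u)\psi^{\prime}(x)-\psi(x)+\psi(x-Y\wedge u)\big]\\
&=\int_{0}^{u}g_{u}(s)\psi^{\prime\prime}(x-s)ds\\
&\leq\frac{r}{\gamma}\int_{0}^{u}g_{u}(s)V(x+\underline{u}-s)ds\leq r\varphi(x).
\end{align*}
So $\varphi$ is a $[0,\infty]$-supersolution, and
$U(x)\leq\varphi(x)\leq V(x+\underline{u})$.
\end{pf}

Discounting introduces a second scale. Let $b>0$ be the unique solution of
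\[
rb=\bar{p}K(b)=\bar{p}-\beta E[Y\wedge b].
\]

\begin{lem}
\label{scale}We have $U(x)\leq x+b$ for all $x\geq0$, and
\begin{equation}
\frac{V(z)}{V(x)}\leq e^{z/b}\,\frac{W(z)}{W(x)}\quad\text{for }0\leq x\leq z\leq b.
\label{growth}
\end{equation}
\end{lem}

\begin{pf}
Let $\varphi(x)=(x+b)1_{\{x\geq0\}}$. For $x\geq0$ and any $u$,
\[
\mathcal{A}^{u}\varphi(x)\leq p(u)-\beta E[Y\wedge u\wedge b]
\leq\bar{p}-\beta E[Y\wedge b]=rb\leq r\varphi(x).
\]
The second inequality uses $Y\wedge b-Y\wedge u\wedge b\leq(Y-u)^{+}$. Hence
$U\leq\varphi$.

For $S\in\mathcal{C}$ and $\lambda>0$, put $S_{\lambda}(x)=e^{\lambda x}S(x)$.
With $Z=Y\wedge u$,
\begin{equation}
e^{-\lambda x}\mathcal{A}^{u}S_{\lambda}(x)
=\mathcal{A}^{u}S(x)+\lambda p(u)S(x)-\beta E[(1-e^{-\lambda Z})S(x-Z)].
\label{tilt}
\end{equation}
Take $S=W$, $u=\infty$ and $\lambda=1/b$. For a.e. $x\leq b$, the right side is
at least
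\[
\lambda W(x)\big(\bar{p}-\beta E[Y;Y\leq x]\big)
\geq\lambda\bar{p}K(x)W(x)\geq rW(x).
\]
By Lemma \ref{below}, $V/W_{\lambda}$ is non increasing on $[0,b]$. This implies
(\ref{growth}).
\end{pf}

\begin{thm}
\label{upper}For every claim law with finite mean, all $0<k_{1}<k_{2}$,
$\beta,r>0$ and $x\geq0$,
\[
1\leq\frac{U(x)}{V(x)}
\leq2e\left(\frac{k_{2}(1+k_{1})}{k_{1}(1+k_{2})}\right)^{\theta}
\leq2e\left(\frac{k_{2}}{k_{1}}\right)^{\theta}.
\]
If $Y$ takes $m$ values, then also $U(x)\leq2e\cdot2^{m}V(x)$.
\end{thm}

\begin{pf}
Let $\ell=\min\{\underline{u},b/2\}$. Suppose first that $x>\ell$. If
$x\geq b/2$, then $U(x)\leq3x\leq3V(x)$. Otherwise $\underline{u}<x<b/2$, and
Theorem \ref{shift}, (\ref{growth}) and the subadditivity of $W$ give
$U(x)\leq V(2x)\leq2eV(x)$. Both bounds hold in this range.

To treat $x\leq\ell$, we check that $\mathcal{A}^{u}F(z)\leq0$ for every $u$ and
a.e. $z<\underline{u}$. If $u\leq z$, then $p(u)\leq\beta E[Y\wedge u]$, while
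concavity gives
\[
F(z)-F(z-Y\wedge u)\geq(Y\wedge u)F^{\prime}(z).
\]
If $u>z$, then $F(z-Y\wedge u)=F(z-Y)$ and $p(u)\leq\bar{p}$. So
$\mathcal{A}^{u}F(z)\leq\mathcal{A}^{\infty}F(z)\leq0$.

We may therefore apply Lemma \ref{above} with $\Phi=U$ and $S=F$. For
$x\leq\ell$,
\begin{equation}
U(x)\leq U(\ell)\frac{F(x)}{F(\ell)}\leq U(\ell)\frac{W(x)}{F(\ell)}.
\label{almost}
\end{equation}
If $\ell=\underline{u}$, then $2\ell\leq b$, and
\[
U(\ell)\leq V(2\ell)\leq eV(x)\frac{W(2\ell)}{W(x)}
\leq2eV(x)\frac{W(\ell)}{W(x)}.
\]
If $\ell=b/2$, then
\[
U(\ell)\leq3\ell\leq3V(\ell)\leq3\sqrt{e}\,V(x)\frac{W(\ell)}{W(x)},
\]
and $3\sqrt{e}<2e$. In either case (\ref{almost}) gives
$U(x)\leq2eV(x)W(\ell)/F(\ell)$. We conclude by Proposition \ref{key}, the
inequality $K(\ell)\geq K(\underline{u})$ and (\ref{Ku}).
\end{pf}

\section{Claims on several scales}

We now show that neither the base $2$ nor the exponent $\theta$ can be lowered.
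We first bound the restricted value from above. Let $\underline{W}$ be the
renewal function of
\[
\underline{\kappa}(s)=\beta P(Y>s)1_{\{s<\underline{u}\}}/\bar{p}.
\]

\begin{lem}
\label{restricted}Fix $\ell>0$ and all the data except $r$. For $r$ small
enough, $V(\ell)\geq\underline{W}(\ell)V(0)$.
\end{lem}

\begin{pf}
For $u\geq\underline{u}$ and a.e. $x$,
\[
\mathcal{A}^{u}\underline{W}(x)\leq\bar{p}\,\underline{W}^{\prime}(x)
-\beta E[\underline{W}(x)-\underline{W}(x-Y\wedge\underline{u})]=0.
\]
The kernel $\underline{\kappa}$ is bounded below by a positive constant on some
interval $[0,\delta]$. A sufficiently high convolution power is then positive
and continuous on $[\delta,\ell]$. So
$\underline{W}^{\prime}=\sum_{j\geq1}\underline{\kappa}^{\ast j}$ has a positive
lower bound on $[0,\ell]$ that does not depend on $r$. By (\ref{blow}), Lemma
\ref{above} applies for small $r$ with $\Phi=V$ and $S=\underline{W}$.
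\end{pf}

Fix $m\geq1$ and $M\in\{m,m+1\}$. Choose $q_{1},\dots,q_{M}>0$ with sum $1$, and
put
\[
Q_{j}=\sum_{i>j}q_{i},\qquad\rho_{j}=Q_{j}/Q_{j-1}.
\]
For an integer $N\geq2$, let $y_{j}=N^{2j}$ and $c_{j}=N^{2j-1}$. In particular,
$y_{0}=1$. The claim law is
\begin{equation}
P(Y=y_{j})=\frac{\nu q_{j}}{y_{j}}\quad(1\leq j\leq M),\qquad
\frac{1}{\nu}=\sum_{j=1}^{M}\frac{q_{j}}{y_{j}}.\label{law}
\end{equation}
Its mean is $\nu$, of which the claims of size $y_{j}$ carry the share $q_{j}$.
Let $W_{0}$ be the renewal function of $\kappa_{0}(s)=P(Y>s)/\nu$, and let
\[
K_{0}(s)=1-\int_{0}^{s}\kappa_{0}=\frac{E[(Y-s)^{+}]}{\nu}
=\sum_{j=1}^{M}q_{j}\Big(1-\frac{s}{y_{j}}\Big)^{+}.
\]

The unrestricted company will use the rule
\[
u(x)=1\ \text{ if }x\in\bigcup_{j=1}^{m}[c_{j},y_{j}),\qquad
u(x)=\infty\ \text{ otherwise.}
\]
Thus, for $j\leq m$, a claim of size $y_{j}$ can ruin it only when its reserve
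is a negligible fraction of $y_{j}$. Define $S\in\mathcal{C}$ by $S(0)=1$ and
\begin{equation}
E[Y\wedge u(x)]\,S^{\prime}(x)=E[S(x)-S(x-Y\wedge u(x))].\label{S}
\end{equation}
This is a linear Volterra equation for $S^{\prime}$ whose kernel and forcing
term are bounded and non negative. It has a unique locally bounded solution,
which is non negative. Since $Y\wedge u(x)\geq1$, we have
$0\leq S^{\prime}\leq S$. Neither $S$ nor $W_{0}$ depends on $k_{1}$, $k_{2}$ or
$r$.

\begin{lem}
\label{cascade}There are levels $\ell_{N}\in[2y_{m},Ny_{m}]$ such that
\[
\limsup_{N\rightarrow\infty}\frac{S(\ell_{N})}{W_{0}(\ell_{N})}
\leq\prod_{j=1}^{m}h(\rho_{j}).
\]
\end{lem}

\begin{pf}
All asymptotic notation refers to $N\rightarrow\infty$, with the $q_{j}$ fixed.
Put $R=K_{0}\ast dS$. By (\ref{renewal}) and (\ref{S}), $R$ is constant on each
interval where $u=\infty$. In particular, $R(y_{0})=1$. We show by induction on
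$j=1,\dots,m$ that
\begin{equation}
R(y_{j})\leq(h(\rho_{j})+o(1))R(y_{j-1}),\qquad S(y_{j})=O(1).\label{step}
\end{equation}
Let $s_{j}=S(c_{j})$. We have $R(c_{j})=R(y_{j-1})$ and
$K_{0}(c_{j})\geq(1-1/N)Q_{j-1}$. So (\ref{renewal}) gives
\begin{equation}
s_{j}Q_{j-1}\leq(1+o(1))R(y_{j-1})=O(1).\label{sj}
\end{equation}

\textbf{(a) The slope before $c_{j}$.} Put
\[
\alpha_{j}=\frac{s_{j}}{Q_{j-1}}\sum_{i\geq j}\frac{q_{i}}{y_{i}}
=(1+o(1))\frac{s_{j}(1-\rho_{j})}{y_{j}}.
\]
For $x\in[y_{j-1},c_{j})$, equation (\ref{S}) gives
\[
S^{\prime}(x)\leq Q_{j-1}\alpha_{j}
+\sum_{1\leq i<j}\frac{q_{i}}{y_{i}}\int_{x-y_{i}}^{x}S^{\prime}.
\]
For $0\leq k\leq N-1$, let $d_{k}$ be the supremum of
$(S^{\prime}-\alpha_{j})^{+}$ on $[ky_{j-1},c_{j})$. The last inequality shows
that $d_{k}\leq(1-Q_{j-1})d_{k-1}$ for $k\geq1$. Also $d_{0}\leq s_{j}$. Hence
$d_{N-1}\leq s_{j}(1-Q_{j-1})^{N-1}=o(\alpha_{j})$. On $[c_{j}-1,c_{j})$ we
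therefore have
\[
S^{\prime}\leq\bar{\alpha}_{j}:=\alpha_{j}+d_{N-1}=(1+o(1))\alpha_{j}.
\]

\textbf{(b) The interval $[c_{j},y_{j})$.} Here (\ref{S}) reads
$S^{\prime}(x)=\int_{x-1}^{x}S^{\prime}$. Thus
\[
(S^{\prime}(x)-\bar{\alpha}_{j})^{+}
\leq\int_{c_{j}}^{x}(S^{\prime}-\bar{\alpha}_{j})^{+},
\]
and Gronwall's inequality gives $S^{\prime}\leq\bar{\alpha}_{j}$ on the whole
interval. In particular, $S(y_{j})\leq s_{j}+\bar{\alpha}_{j}y_{j}=O(1)$.
Splitting the integral that defines $R(y_{j})$ at $c_{j}$, we get
\[
R(y_{j})\leq s_{j}K_{0}(y_{j}-c_{j})+\bar{\alpha}_{j}\int_{0}^{y_{j}}K_{0}.
\]
The formula for $K_{0}$ shows that $K_{0}(y_{j}-c_{j})\rightarrow Q_{j}$ and
$y_{j}^{-1}\int_{0}^{y_{j}}K_{0}\rightarrow Q_{j}+q_{j}/2$. Consequently
\[
R(y_{j})\leq s_{j}Q_{j-1}
\Big(\rho_{j}+(1-\rho_{j})\frac{1+\rho_{j}}{2}+o(1)\Big)
=s_{j}Q_{j-1}(h(\rho_{j})+o(1)).
\]
With (\ref{sj}), this proves (\ref{step}).

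\textbf{(c) The choice of $\ell_{N}$.} Subadditivity gives
$W_{0}(Ny_{m})\leq NW_{0}(y_{m})$. So some $k\in\{2,\dots,N\}$ satisfies
\[
W_{0}(ky_{m})\leq N^{1/(N-1)}W_{0}((k-1)y_{m}).
\]
Take $\ell_{N}=ky_{m}$. The function $R$ is constant on $[y_{m},\infty)$ and is
at most $S(y_{m})$ on $[0,y_{m}]$. From $S=R\ast dW_{0}$ we obtain
\[
S(\ell_{N})\leq R(y_{m})W_{0}(\ell_{N})
+S(y_{m})\big[W_{0}(\ell_{N})-W_{0}(\ell_{N}-y_{m})\big].
\]
The last term is $o(W_{0}(\ell_{N}))$, and (\ref{step}) completes the proof.
\end{pf}

\begin{thm}
\label{lower}Fix $\beta>0$.

(i) For every $m\geq1$, the supremum of $U(0)/V(0)$ over claim laws with $m$
values, loadings $0<k_{1}<k_{2}$ and $r>0$ is at least $2^{m}$.

(ii) For every $\Lambda>1$, the supremum of $U(0)/V(0)$ over claim laws with
finitely many values, loadings with $k_{2}=\Lambda k_{1}>0$ and $r>0$ is at
least $\frac{1}{2}\Lambda^{\theta}$.
\end{thm}

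\begin{pf}
Take the law (\ref{law}). Fix $N$, $\ell=\ell_{N}$ and $\lambda>0$. By
(\ref{profit}), $p(u)\geq\beta E[Y\wedge u]-k_{2}\beta\nu$. We insert this into
(\ref{tilt}) and use (\ref{S}), $0\leq S^{\prime}\leq S$ and
$Y\wedge u(x)\geq1$. This gives
\[
\mathcal{A}^{u(x)}S_{\lambda}(x)
\geq\beta\big(\lambda-1+e^{-\lambda}-(1+\lambda)k_{2}\nu\big)S_{\lambda}(x).
\]
If $k_{2}$ and $r$ are small, then $p(1)>0$ and the right side is at least
$rS_{\lambda}(x)$. Lemma \ref{below} then yields
$U(0)\geq U(\ell)/S_{\lambda}(\ell)\geq V(\ell)/S_{\lambda}(\ell)$. After
decreasing $r$ if necessary, Lemma \ref{restricted} gives
\begin{equation}
\frac{U(0)}{V(0)}\geq e^{-\lambda\ell}\,\frac{\underline{W}(\ell)}{S(\ell)}.
\label{ratio}
\end{equation}

Now $\underline{\kappa}=\kappa_{0}1_{[0,\underline{u})}/(1+k_{1})\leq\kappa_{0}$.
Suppose that the loadings tend to $0$ in such a way that
\begin{equation}
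\underline{\kappa}\rightarrow\kappa_{0}\quad\text{pointwise on }[0,\ell].
\label{conv}
\end{equation}
Then $\underline{W}(\ell)\rightarrow W_{0}(\ell)$ by dominated convergence. In
(\ref{ratio}) we take this limit, then let $\lambda\rightarrow0$, and finally
let $N\rightarrow\infty$. By Lemma \ref{cascade}, the supremum of $U(0)/V(0)$ is
at least $\prod_{j\leq m}h(\rho_{j})^{-1}$. It remains to choose the $\rho_{j}$
and to check (\ref{conv}).

For (i), take $M=m$, so that $\rho_{m}=0$, and take $\rho_{j}=\rho\in(0,1)$ for
$j<m$. Let $k_{1}=k_{2}^{2}$ and $k_{2}\rightarrow0$. By (\ref{floor}),
$\underline{u}\uparrow y_{m}$, so (\ref{conv}) holds. The resulting bound
$2h(\rho)^{1-m}$ tends to $2^{m}$ as $\rho\rightarrow0$.

For (ii), let $m\geq0$ be the largest integer with
$\rho_{\ast}^{m}>1/\Lambda$. Since $h(\rho_{\ast})=\rho_{\ast}^{\theta}$,
\[
h(\rho_{\ast})^{-m}=h(\rho_{\ast})\,\rho_{\ast}^{-(m+1)\theta}
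\geq\tfrac{1}{2}\Lambda^{\theta}.
\]
If $m=0$, the assertion follows from $U\geq V$. Otherwise take $M=m+1$ and
$\rho_{1}=\dots=\rho_{m}=\rho_{\ast}$. Let $k_{1}=k_{2}/\Lambda$ and
$k_{2}\rightarrow0$. For large $N$,
\[
K_{0}(\ell)\geq K_{0}(c_{m+1})\geq(1-1/N)\rho_{\ast}^{m}
>1/\Lambda=K_{0}(\underline{u}).
\]
Hence $\ell<\underline{u}$, and (\ref{conv}) holds again.
\end{pf}

\begin{rem}
In Theorem \ref{shift}, $\underline{u}$ cannot be replaced by $c\underline{u}$
with $0\leq c<\log2$. Indeed, the examples for $m=1$ in (i) have
$\underline{u}<\nu$, and we may take $r\leq k_{1}\beta$ in them. Then
(\ref{lip}) gives $V(c\underline{u})\leq e^{c}V(0)$, while the supremum of
$U(0)/V(0)$ is at least $2$.

A small loading $k_{1}$ is necessary for a large gain, since Theorem \ref{upper}
implies $U\leq2e(1+1/k_{1})^{\theta}V$. Our examples also take $k_{2}$ small. We
do not determine the order of the gain when $k_{2}$ is fixed and
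$k_{1}\rightarrow0$.
\end{rem}

\section{The insurance problem with a solvency rule}

Goreac (2008) requires the number of contracts $n_{t}$, a real number, to
satisfy $\zeta_{0}\nu n_{t}\leq X_{t}$ for a given constant $\zeta_{0}>0$. The
company holds as many contracts as this rule permits. We keep both features,
take claims proportional to $n_{t}$, and assume that the market offers at most
one unit of contracts. With $x_{0}=\zeta_{0}\nu$, the reserve satisfies, up to
ruin,
\begin{align*}
X_{t}&=x+\int_{0}^{t}n_{s}p(u_{s})ds
-\int_{0}^{t+}\!\!\int n_{s}(y\wedge u_{s})\mu(dsdy)-L_{t},\\
n_{s}&=\min\{1,X_{s-}/x_{0}\}.
\end{align*}
Let $V^{\zeta}$ and $U^{\zeta}$ be the value functions with and without the
floor. The solvency rule removes the jump of the value at zero, but the loss
caused by the floor remains.

\begin{prop}
For every $\zeta_{0}>0$, $U^{\zeta}(0+)=V^{\zeta}(0+)=0$. If
$\zeta_{0}<1-\rho_{\ast}$, the suprema of $U^{\zeta}(x_{0})/V^{\zeta}(x_{0})$
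over the two families of Theorem \ref{lower} are at least
$e^{-\zeta_{0}}2^{m}$ and $\frac{1}{2}e^{-\zeta_{0}}\Lambda^{\theta}$,
respectively.
\end{prop}

\begin{pf}
Before ruin, $X_{t}+L_{t}\leq\min\{x+\bar{p}t,xe^{\bar{p}t/x_{0}}\}$.
Integration by parts gives
\[
U^{\zeta}(x)\leq r\int_{0}^{\infty}e^{-rt}
\min\{x+\bar{p}t,xe^{\bar{p}t/x_{0}}\}dt.
\]
This tends to $0$ with $x$, by dominated convergence.

For the second assertion we use the examples from the proof of Theorem
\ref{lower}; the case $m=0$ in (ii) is again trivial. We may assume that
$r\leq k_{1}\beta$ and $q_{1}>\zeta_{0}$. By (\ref{law}), $\nu\leq y_{1}/q_{1}$,
so $x_{0}<y_{1}$. We may also assume that $\underline{u}>x_{0}$, because
$\underline{u}\uparrow y_{m}$ in (i) and $\underline{u}>\ell$ in (ii).

A company starting at $x_{0}$ can set this amount aside and follow any strategy
of the collective model started at $0$, up to the ruin time of that strategy.
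Hence $U^{\zeta}(x_{0})\geq U(0)$.

Under the floor, $Y\wedge u>x_{0}$. So, when $0<x<x_{0}$, any claim causes ruin
in both models. For such $x$, the new generator applied to
$\varphi\in\mathcal{C}$ is
\[
\frac{x}{x_{0}}p(u)\varphi^{\prime}(x)-\beta\varphi(x)\leq\mathcal{A}^{u}\varphi(x).
\]
It equals $\mathcal{A}^{u}\varphi(x)$ for $x\geq x_{0}$ and vanishes at $x=0$.
The verification argument of Proposition \ref{smallest}, applied to
$\varphi=V$, therefore gives $V^{\zeta}\leq V$. By (\ref{lip}) and
$r\leq k_{1}\beta$, we get $V^{\zeta}(x_{0})\leq e^{\zeta_{0}}V(0)$. Thus
\[
\frac{U^{\zeta}(x_{0})}{V^{\zeta}(x_{0})}\geq e^{-\zeta_{0}}\frac{U(0)}{V(0)},
\]
and the bounds follow from the proof of Theorem \ref{lower}.
\end{pf}

\begin{rem}
\label{uncapped}Goreac's own model has no cap, and his assumption (A2) requires
$r>2(1+k_{1})\beta/\zeta_{0}$. In that case
\[
n_{t}p(u_{t})\leq\frac{(1+k_{1})\beta}{\zeta_{0}}X_{t-}\leq rX_{t-},
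\]
so $e^{-rt}X_{t}+\int_{[0,t]}e^{-rs}dL_{s}$ is non increasing up to ruin. Paying
out the whole reserve at once is then optimal, and the value equals $x$ with or
without the floor. This is why we use a cap and small discount rates above. For
the capped model we prove only the lower bounds.
\end{rem}

\begin{thebibliography}{9}

\bibitem{AKM}Z. Aljaberi, A. Khedher, M. Mnif, A dynamic optimal reinsurance
strategy with capital injections in the Cram\'{e}r-Lundberg model,
arXiv:2409.12523 (2024).

\bibitem{A}S. Asmussen, \textit{Applied Probability and Queues}, 2nd edition,
Springer, 2003.

\bibitem{AHT}S. Asmussen, B. H{\o}jgaard, M. Taksar, Optimal risk control and
dividend distribution policies. Example of excess-of loss reinsurance for an
insurance corporation, \textit{Finance and Stochastics} 4 (2000), 299--324.

\bibitem{AM}P. Azcue, N. Muler, Optimal reinsurance and dividend distribution
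policies in the Cram\'{e}r-Lundberg model, \textit{Mathematical Finance} 15
(2005), 261--308.

\bibitem{DS}L. E. Dubins, L. J. Savage, \textit{How to Gamble If You Must},
McGraw-Hill, 1965.

\bibitem{G}D. Goreac, Insurance, reinsurance and dividend payment,
arXiv:0804.3900 (2008).

\bibitem{GLX}D. Goreac, J. Li, B. Xu, Linearisation techniques and the dual
algorithm for a class of mixed singular/continuous control problems in
reinsurance. Part I: Theoretical aspects, arXiv:2206.10224 (2022).

\bibitem{HV}C. Hipp, M. Vogt, Optimal dynamic XL reinsurance,
\textit{ASTIN Bulletin} 33 (2003), 193--207.

\bibitem{MS}M. Mnif, A. Sulem, Optimal risk control and dividend policies under
excess of loss reinsurance, \textit{Stochastics} 77 (2005), 455--476.

\end{thebibliography}

\end{document}
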